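# ESTIMATING PRICING KERNELS WITHOUT COMPACTNESS: MINIMAX RATES FOR NONPARAMETRIC EULER EQUATIONS

Claude

*Autonomous unpublished manuscript*

We determine how accurately the pricing kernel of a consumption Euler equation can be estimated when consumption may be arbitrarily persistent. We assume i.i.d. observations, returns bounded above and away from zero, and that the logarithms of marginal utility and of an adjoint eigenfunction lie in a Hölder ball of order $r$ on $[0,1]^\ell$. Without compactness or irreducibility, the minimax $L^2$ rate is $n^{-\min\{1/4,\,r/(2r+\ell)\}}$, up to a factor $\sqrt{\log n}$ when $r=\ell/2$. Marginal utility itself has no uniformly consistent estimator. The barrier $n^{-1/4}$ is already present for positive operators of rank two. More generally, we find the rate for every lower bound $\kappa$ on the spectral gap, and attain it with one convex–concave program that does not use $\kappa$. For $r>\ell/2$, the usual linear expansion for the discount factor can hold uniformly if and only if $n\kappa^2\to\infty$. If the adjoint eigenfunction is merely bounded above and below and $\ell\ge2$, even a uniformly well-posed equation need not admit a uniformly consistent estimator.

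## 1. INTRODUCTION

An Euler equation reveals preferences through changes in a household's circumstances between two dates. But consumption is highly persistent (Hall, 1978), and some other arguments of utility never change. This paper asks what can be learned nonparametrically in such conditions.

Let $X=(C_t,V_t)\in\mathbb R^\ell$ collect consumption and the other arguments of utility. Let $X'$ be its value next period and $R$ the gross return on an asset. The discount factor $b$ and marginal utility $g$ satisfy

$$
bE[g(X')R\mid X]=g(X), \tag{1}
$$

and the pricing kernel is $M=bg(X')/g(X)$.

Escanciano, Hoderlein, Lewbel, Linton, and Srisuma (2021), henceforth EHLLS, treat (1) as an eigenvalue problem for the operator $A\varphi=E[\varphi(X')R\mid X]$. They assume that $A$ is compact (their Assumption C) and maps nonzero nonnegative functions to strictly positive ones (their Assumption I). Then $(b,g)$ is identified and $L=bA-I$ has a bounded pseudoinverse $L^\dagger$. From this well-posedness they obtain regression-type rates for $g$ and root-$n$ normality for $b$.

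One might hope to improve these results in two ways. The first is to remove Assumptions C and I. On $L^2$, habits violate the former and time-invariant household characteristics violate the latter. The second is to make the regression rate uniform over the degree of persistence. We show that, for the pricing kernel, the first improvement is possible and the second stops exactly at $n^{-1/4}$.

A parametric example shows where this exponent comes from. Let $X$ be uniform on $[1,2]$. Set $X'=X$ with probability $1-\kappa$, and otherwise draw $X'$ afresh. Take $g(x)=x^{-\gamma}$, and let $R\in\{1/5,5\}$ have conditional mean

$$
E[R\mid X,X']=\frac{g(X)}{bE[g(X')\mid X]}=\frac1b+O(\kappa),\qquad b=0.95 .
$$

The samples generated by two fixed values of $\gamma$ have Kullback–Leibler divergence $O(n\kappa^2)$. The two pricing kernels are at $L^2$ distance of order $\sqrt\kappa$. At $\kappa=n^{-1/2}$, therefore, risk aversion cannot be estimated consistently, and the pricing kernel cannot be estimated faster than $n^{-1/4}$.

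Our main result is that, under the boundedness and smoothness conditions of Section 3 with $r>\ell/2$, the whole nonparametric problem is no harder than this example. If $\kappa$ is a lower bound on the spectral gap, the minimax rates for $r>\ell/2$ are as follows.

| | $\kappa>0$ fixed | $n^{-1/2}\le\kappa\le1$ | $\kappa\le n^{-1/2}$ |
|---|---|---|---|
| Marginal utility | $n^{-r/(2r+\ell)}$ | $(n\kappa^2)^{-r/(2r+\ell)}$ | $1$ |
| Pricing kernel | $n^{-r/(2r+\ell)}$ | $\kappa^{1/2}(n\kappa^2)^{-r/(2r+\ell)}$ | $n^{-1/4}$ |

For $r<\ell/2$, persistence has no effect on the rate for the pricing kernel. It is the regression rate of Stone (1982) for every $\kappa$, including $\kappa=0$, where $g$ need not be identified.

Section 2 reviews related work. Section 3 states the model and treats identification, and Section 4 defines the estimator. Section 5 gives the lower and upper bounds. Section 6 shows that smoothness of the adjoint eigenfunction cannot simply be dropped, and Section 7 concludes. Proofs are in the Appendix.

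## 2. LITERATURE REVIEW

Besides EHLLS, Chen et al. (2014) and Christensen (2015) use Perron–Frobenius theory to identify Euler equations. The latter requires only that a power of the operator be compact, which accommodates habits. Gobet, Hoffmann, and Reiß (2004) and Christensen (2017) derive rates for estimated eigenfunctions. These rates require the eigenvalue to be separated from the rest of the spectrum. We need no separation, and we find exactly how the rate depends on it.

Our change of measure is that of Hansen and Scheinkman (2009). They, Borovička, Hansen, and Scheinkman (2016), and Qin and Linetsky (2016) obtain uniqueness from stationarity or recurrence under the changed measure. Proposition 1 below is an elementary variant of their arguments. Our contribution concerns estimation.

Stock and Wright (2000) study weak identification in parametric Euler equations. Han, Lane, and Sokullu (2026) obtain minimax rates for nonparametric instrumental variables with drifting operators, where consistency is lost at drift $n^{-1/2}$. Our rate for $g$ is a counterpart for equations of the second kind. The pricing kernel differs in that it remains estimable at and beyond this boundary.

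The closest antecedent of our upper bound is in reinforcement learning. Ollivier (2018) and Liu and Olshevsky (2021) relate temporal difference learning to the Dirichlet seminorm. The latter bound the squared error in that seminorm by order $n^{-1/2}$, up to a mixing-time factor, for a fixed finite set of features. Their data come from the invariant law of the chain being evaluated. Here the relevant invariant law is unknown and differs from the sampling law. We also treat infinite-dimensional classes and prove matching lower bounds.

Our criterion is a sample version of the variational formula of Donsker and Varadhan (1975). Other adversarial estimators of conditional moment models include those of Dikkala et al. (2020) and Uehara, Huang, and Jiang (2020). The example in Section 6 borrows from Foster et al. (2022) and Jia et al. (2024) the idea of hiding labels in a large state space, so that the sample reveals only an aggregated chain.

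## 3. IDENTIFICATION

Let $P$ be the law of $(X,X',R)$, let $\mu$ be the law of $X$, and let $\|\cdot\|$ be the $L^2(P)$ norm. Write $\Delta\varphi=\varphi(X')-\varphi(X)$. For $r>0$ and $q=\lceil r\rceil-1$, the Hölder norm on $[0,1]^\ell$ is

$$
\|\varphi\|_r=\max_{|j|\le q}\|\partial^j\varphi\|_\infty+\max_{|j|=q}\sup_{x\ne y}\frac{|\partial^j\varphi(x)-\partial^j\varphi(y)|}{|x-y|^{r-q}} .
$$

Fix $B\ge5$. Throughout, $c$ and $C$ are positive constants that depend only on $r$, $\ell$, $B$, and the constant $K$ of Section 4.

**Assumption B.** $X,X'\in[0,1]^\ell$ and $R\in[1/B,B]$. Equation (1) holds for some $b_0\in(0,1)$ and $g_0=e^{u_0}$ with $\|u_0\|_r\le B$.

**Assumption A.** There is a function $s>0$ with $\|\log s\|_r\le B$ such that, for all bounded $\varphi$,

$$
b_0E[s(X)R\varphi(X')]=E[s(X)\varphi(X)]. \tag{2}
$$

**Assumption G.** For a given $\kappa\in[0,1]$ and all bounded $\varphi$, we have $E(\Delta\varphi)^2\ge2\kappa\operatorname{Var}\varphi(X)$.

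Let $\mathcal P(r,\kappa)$ be the set of laws satisfying these assumptions. Assumption G is a lower bound on the spectral gap, and it is vacuous when $\kappa=0$. We do not require $X$ or its transition to have a density.

The function $s$ is the adjoint eigenfunction in Definition 3 of EHLLS, who also assume that it has $r$ derivatives (their Assumption A2.3). Assumption A does not limit persistence. For example, suppose that $(X,X')$ is exchangeable and $E[R\mid X,X']=E[R\mid X]$. Then (2) holds with

$$
s(X)=E[g_0(X')\mid X]=\frac{g_0(X)}{b_0E[R\mid X]}, \tag{3}
$$

because both sides of (2) equal $E[g_0(X)\varphi(X')]$. In this case $s$ is smooth whenever marginal utility and the expected return are.

Write $M_0=b_0e^{\Delta u_0}$ and $L=b_0A-I$, acting on $L^2(\mu)$. Define

$$
w_0=\frac{sg_0}{E[s(X)g_0(X)]},\qquad \bar g_0=\frac{g_0}{Eg_0(X)} .
$$

**PROPOSITION 1.** *Let Assumptions B and A hold, with the Hölder norms weakened to supremum norms.*

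*(i) Every solution $(b,g)$ of (1) with $\log g$ bounded has $b=b_0$ and $bg(X')/g(X)=M_0$ almost surely.*

*(ii) If Assumption G also holds with $\kappa>0$, then the null space of $L$ is spanned by $g_0$, and $\|L^\dagger\|\le C/\kappa$.*

Thus the pricing kernel is identified even when $g_0$ is not. If $V_t$ contains a time-invariant characteristic, multiplying $g_0$ by a positive function of it changes neither (1) nor $M_0$.

## 4. ESTIMATION

We observe $n$ i.i.d. draws from $P$, with empirical measure $P_n$. Divide $[0,1]^\ell$ into $k^\ell$ equal cubes, where $k=\lceil n^{1/(2r+\ell)}\rceil$. On each cube, let $\Pi\varphi$ be the Taylor polynomial of $\varphi$ of degree $q$ about the center. For a constant $K$, large enough in terms of $(r,\ell,B)$ as specified in Appendix B, define

$$
\mathcal U=\{\Pi u:\|u\|_r\le K\},\qquad
\mathcal W=\{\Pi w:\|w\|_r\le K,\ w\ge1/K\},
$$

and $\mathcal W_n=\{w\in\mathcal W:P_nw(X)=1\}$. The criterion is

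$$
F_n(w,u)=\frac1n\sum_{i=1}^n w(X_i)R_i\exp\{u(X_i')-u(X_i)\}.
$$

For large $n$, the sets $\mathcal W_n$ and $\mathcal U$ are nonempty, compact, convex, and finite-dimensional. On them $F_n$ is linear in $w$ and convex in $u$. By the minimax theorem (Sion, 1958), there is a saddle point $(\hat w,\hat u)$:

$$
F_n(w,\hat u)\le\hat\lambda:=F_n(\hat w,\hat u)\le F_n(\hat w,u)\qquad\text{for all }w\in\mathcal W_n,\ u\in\mathcal U. \tag{4}
$$

Take any measurable choice of saddle point, and set

$$
\hat b=1/\hat\lambda,\qquad \hat g=e^{\hat u}/P_ne^{\hat u(X)},\qquad \hat M=\hat b\,e^{\Delta\hat u}.
$$

The number of cubes is the usual one for regression, and nothing depends on $\kappa$.

The estimator works because, at the weight $w_0$, the population criterion exceeds its minimum by an amount comparable to $E(\Delta u-\Delta u_0)^2$. This is the squared error in the log pricing kernel, apart from the discount factor, so no inverse of $L$ is needed. One difficulty remains: at a general weight $w$, the approximation error of $\Pi$ enters the criterion at first order. Lemma B1 shows that the minimizing player can offset this by moving in the direction $w/w_0$, which leaves a second-order error.

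## 5. ASYMPTOTIC THEORY

Put $\kappa_*=\max\{\kappa,n^{-1/2}\}$ and

$$
\delta_n=n^{-r/(2r+\ell)},\qquad a_n=(n\kappa_*^2)^{-r/(2r+\ell)},\qquad \rho_n=\max\{\delta_n,\ \kappa_*^{1/2}a_n\}.
$$

If $r\le\ell/2$, then $\rho_n=\delta_n$. If $r>\ell/2$, then $\rho_n=\kappa_*^{1/2}a_n$. At $\kappa=0$ we have $\rho_n=n^{-\min\{1/4,\,r/(2r+\ell)\}}$.

The next two theorems hold for all $\kappa\in[0,1]$ and all $n\ge n_0(r,\ell,B,K)$. Statements about $\bar g_0$ are for $\kappa>0$, so that it is identified. Infima are over all estimators.

**THEOREM 1.** *For every $r>0$,*

$$
\inf_{\tilde M}\sup_{P\in\mathcal P(r,\kappa)}E\|\tilde M-M_0\|\ge c\rho_n,
\qquad
\inf_{\tilde g}\sup_{P\in\mathcal P(r,\kappa)}E\|\tilde g-\bar g_0\|\ge ca_n .
$$

*The bounds remain valid if $b_0$ and the law of $(X,X')$ are known. They also remain valid under either one of the following restrictions:*

*(a) $X$ and $X'$ are each uniform on $[0,1]^\ell$.*

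*(b) $A$ has finite rank and a strictly positive kernel on $L^2(\mu)$, so that Assumptions C and I of EHLLS hold.*

When $\kappa\le n^{-1/2}$, the proof of the bound $cn^{-1/4}$ under (b) uses just two infinitely differentiable marginal utilities and operators of rank two. Hence neither compactness nor further smoothness removes the barrier. This does not contradict the limit theory of EHLLS, which holds the distribution fixed.

**THEOREM 2.** *If $r\neq\ell/2$, then*

$$
\sup_{P\in\mathcal P(r,\kappa)}E\|\hat M-M_0\|\le C\rho_n .
$$

*If $r=\ell/2$, the same holds with $\rho_n\sqrt{\log n}$ in place of $\rho_n$. If $r>\ell/2$, then also*

$$
\sup_{P\in\mathcal P(r,\kappa)}E\|\hat g-\bar g_0\|\le Ca_n .
$$

We turn to the discount factor. Theorem 4 of EHLLS is based on the influence function that, in our notation, is

$$
\iota_P=-b_0w_0(X)(M_0R-1).
$$

It is uniquely determined by $P$ when $\kappa>0$; see the proof of Proposition 1.

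**THEOREM 3.** *Let $r>\ell/2$ and $\kappa=\kappa_n\in(0,1]$. Uniformly over $\mathcal P(r,\kappa_n)$,*

$$
\hat b-b_0=P_n\iota_P+O_P(\rho_n^2).
$$

*Moreover, there is an estimator $\tilde b$ satisfying*

$$
\sup_{P\in\mathcal P(r,\kappa_n)}P\big(\sqrt n\,|\tilde b-b_0-P_n\iota_P|>\epsilon\big)\to0\quad\text{for every }\epsilon>0 \tag{5}
$$

*if and only if $n\kappa_n^2\to\infty$. In that case $\hat b$ is such an estimator.*

For a fixed distribution with $\kappa>0$, the estimator $\hat b$ therefore has the normal limit found by EHLLS. Their bandwidth conditions (Assumption A2.5) require $r>\ell$, whereas $r>\ell/2$ suffices here. On the other hand, they allow dependent observations and unbounded returns.

## 6. WELL-POSEDNESS WITHOUT UNIFORM CONSISTENCY

In regression, only the function being estimated needs to be smooth. One might expect the same of the Euler equation when $\|L^\dagger\|$ is bounded. The following example shows otherwise, even when only two marginal utilities are possible.

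**THEOREM 4.** *Let $\ell\ge2$. There are absolute constants $\kappa_0,c_0,C_0>0$ with the following property. Let $\mathcal R$ be the set of laws on $[0,1]^{2\ell}\times[1/5,5]$ such that:*

1. *equation (1) holds with $b_0=0.95$ and with either $g_0(x)=1$ or $g_0(x)=1+x_1/100$;*
2. *equation (2) holds with a measurable $s$ satisfying $1/3\le s\le2$;*
3. *$A$ has finite rank and a strictly positive kernel on $L^2(\mu)$;*
4. *Assumption G holds with $\kappa_0$, and $\|L^\dagger\|\le C_0$.*

*Then, for every $n$,*

$$
\inf_{\tilde M}\sup_{P\in\mathcal R}E\|\tilde M-M_0\|\ge c_0,
\qquad
\inf_{\tilde g}\sup_{P\in\mathcal R}E\|\tilde g-\bar g_0\|\ge c_0 .
$$

By Theorems 2 and 4, a uniform bound on $\|L^\dagger\|$ is neither necessary nor sufficient for uniformly consistent estimation of a smooth pricing kernel. The proof of Theorem 4 also exhibits a stationary law satisfying Assumptions B and G for which the pricing kernel is not identified. So Proposition 1 fails without (2).

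## 7. CONCLUSIONS

With i.i.d. data, bounded returns, and smooth positive eigenfunctions of $A$ and its adjoint, the pricing kernel can be estimated without compactness or irreducibility. The worst-case rate is the slower of the regression rate and $n^{-1/4}$, up to a logarithmic factor where they coincide. Marginal utility is much more sensitive to persistence, and uniform consistency for it is lost once the gap is of order $n^{-1/2}$.

We have not determined the logarithmic factor at $r=\ell/2$, or the sharp dependence of the rate for $g$ on $\kappa$ when $r\le\ell/2$. The exact rate when $s$ has some smoothness, but less than $g$, also remains open.

# APPENDIX

## A. THE CHANGE OF MEASURE

Define $Q$ by $dQ=w_0(X)M_0R\,dP$. By (1), $Q$ is a probability measure under which $X$ has law $d\pi=w_0\,d\mu$, and $E_Q[\,\cdot\mid X]=E[M_0R\,\cdot\mid X]$. Applying (2) to $g_0\varphi$ shows that $X'$ also has law $\pi$ under $Q$.

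Since $E[M_0R]=1$, we have $b_0\ge e^{-2B}/B$. Also $e^{-4B}\le w_0\le e^{4B}$. Hence $c\le dQ/dP\le C$.

Let $D(\varphi)^2=E_Q(\Delta\varphi)^2$. Equality of the two marginals gives, for bounded $z$ and $\varphi$,

$$
E_Q\Delta\varphi=0,\qquad E_Q[z(X)\Delta\varphi]=-E_Q[\varphi(X')\Delta z],\qquad E_Q[z(X)\Delta z]=-\tfrac12D(z)^2. \tag{A.1}
$$

By Assumption G and the bounds on $w_0$ and $dQ/dP$,

$$
\kappa\operatorname{Var}_\mu\varphi+\kappa\operatorname{Var}_\pi\varphi\le CD(\varphi)^2. \tag{A.2}
$$

None of these facts uses smoothness.

## B. RESULTS ON THE SADDLE POINT ESTIMATOR

**B.1. Notation.** Write $\delta=\delta_n$ and $p=\ell/(2r)$, so that $\delta^{1+p}=n^{-1/2}$. The map $\Pi$ is linear, and Taylor's theorem gives

$$
\|\varphi-\Pi\varphi\|_\infty\le C\|\varphi\|_r\,\delta. \tag{B.1}
$$

The norms $\|w_0\|_r$ and $\|1/w_0\|_r$ are bounded in terms of $(r,\ell,B)$. Choose $K\ge B+1$ so large that $\|\beta w_0\|_r\le K$ and $\beta w_0\ge1/K$ for every law in $\mathcal P(r,0)$ and every $\beta\in[e^{-4B}/2,\,2e^{4B}]$.

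For $n\ge n_0$, (B.1) implies that members of $\mathcal U$ are bounded by $2K$, that members of $\mathcal W$ are at least $1/(2K)$, and that $w_0/2\le\Pi w_0\le2w_0$. Consequently $\beta_n=1/P_n\Pi w_0$ lies in the interval above, and

$$
w_*:=\beta_n\Pi w_0\in\mathcal W_n .
$$

The sets $\mathcal U$ and $\mathcal W_n$ are compact because Hölder balls are compact in $C^q$ and $\Pi$ is continuous on $C^q$.

Define $f_{w,u}=w(X)(b_0Re^{\Delta u}-1)$ and $f_0=f_{w_0,u_0}$. With $z=w/w_0$ and $v=u-u_0$, equation (1) gives

$$
Pf_{w,u}=E[w(X)M_0R(e^{\Delta v}-1)]=E_Q[z(X)(e^{\Delta v}-1)]. \tag{B.2}
$$

In particular, $Pf_0=0$.

**B.2. Curvature.**

**LEMMA B1.** *Let Assumptions B and A hold.*

*(i) For every $u\in\mathcal U$, we have $Pf_{w_*,u}\ge cD(u-u_0)^2-C\delta^2$.*

*(ii) For every $w\in\mathcal W$ there is $u^w\in\mathcal U$ such that*

$$
Pf_{w,u^w}\le-cD(w/w_0)^2+C\delta^2,\qquad D(u^w-u_0)\le D(w/w_0)+C\delta .
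$$

**Proof.** All functions below are uniformly bounded. On a bounded interval, $cy^2\le e^y-1-y\le Cy^2$ and $|e^y-1|\le C|y|$.

(i) By (B.1), $w_*/w_0=\beta_n+\xi$ with $\|\xi\|_\infty\le C\delta$. By (B.2) and $E_Q\Delta v=0$,

$$
Pf_{w_*,u}=\beta_nE_Q[e^{\Delta v}-1-\Delta v]+E_Q[\xi(X)(e^{\Delta v}-1)]\ge cD(v)^2-C\delta D(v).
$$

Young's inequality gives the claim.

(ii) Write $w=\Pi\tilde w$ with $\|\tilde w\|_r\le K$, and let $z=w/w_0$. There is a constant $C_1$ such that

$$
E_Q[z(X)(e^{\Delta v}-1-\Delta v)]\le C_1D(v)^2\quad\text{for all }v\in\mathcal U-u_0 .
$$

Since $\|\tilde w/w_0\|_r\le C$, we can fix a constant $t\in(0,1]$ with $t\le1/(8C_1)$ and $t\|\tilde w/w_0\|_r\le1$. Then

$$
u^w=\Pi(u_0+t\tilde w/w_0)\in\mathcal U .
$$

By (B.1), $v=u^w-u_0=tz+\xi$ with $\|\xi\|_\infty\le C\delta$. Hence $D(v)\le tD(z)+C\delta$. By (B.2) and (A.1),

$$
\begin{aligned}
Pf_{w,u^w}&\le-\tfrac t2D(z)^2-E_Q[\xi(X')\Delta z]+2C_1t^2D(z)^2+C\delta^2\\
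&\le-\tfrac t4D(z)^2+C\delta D(z)+C\delta^2 .
\end{aligned}
$$

Apply Young's inequality again. □

**B.3. Stochastic terms.** For $(w,u)\in\mathcal W\times\mathcal U$, define

$$
Z(w,u)=(P_n-P)(f_{w,u}-f_0),\qquad d(w,u)=\|w-w_0\|+D(u-u_0).
$$

Also define

$$
\eta=\sup_{u\in\mathcal U}\big\{|(P_n-P)u(X)|+|(P_n-P)e^{u(X)}|\big\},\qquad
J(a)=\delta^{1-p}+\int_\delta^a\epsilon^{-p}\,d\epsilon .
$$

**LEMMA B2.** *Let Assumptions B and A hold. For every $a\ge\delta$,*

$$
E\sup_{d(w,u)\le a}|Z(w,u)|\le Cn^{-1/2}J(a).
$$

*If $p<1$, then also $E\eta\le Cn^{-1/2}$.*

**Proof.** We use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, a Hölder ball has supremum-norm entropy at most $C\epsilon^{-2p}$. Their Lemma 3.4.2 concerns a class $\mathcal F$ with $\|f\|_\infty\le C$ and $Pf^2<\sigma^2$ for all $f\in\mathcal F$. It states that

$$
E\sup_{\mathcal F}|(P_n-P)f|\le\frac{CI}{\sqrt n}\Big(1+\frac{I}{\sigma^2\sqrt n}\Big),\qquad
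I=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal F,L^2(P))}\,d\epsilon .
$$

The set $\mathcal U\supset\mathcal W$ lies within supremum distance $C\delta$ of a Hölder ball. It also lies in a linear space of dimension at most $C\delta^{-2p}$. Use the first fact at scales above a multiple of $\delta$, and the volume bound for finite-dimensional balls at smaller scales. This yields

$$
\log N(\epsilon,\mathcal U,\|\cdot\|_\infty)\le
\begin{cases}C\epsilon^{-2p},&\epsilon\ge\delta,\\ C\delta^{-2p}\log(e\delta/\epsilon),&\epsilon<\delta.\end{cases}
$$

The map $(w,u)\mapsto f_{w,u}$ is Lipschitz in the supremum norm, and $\|f_{w,u}-f_0\|\le Cd(w,u)$. Since $d$ is bounded, we may assume $a\le C$. Taking $\sigma=Ca$ gives $I\le CJ(a)$. Moreover $J(a)\le a\delta^{-p}$, so

$$
\frac{J(a)}{a^2\sqrt n}\le\frac{\delta^{-1-p}}{\sqrt n}=1.
$$

This proves the first claim. The second follows in the same way with $\sigma$ constant, because $J$ is bounded on bounded sets when $p<1$. □

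## C. MAIN PROOFS

**Proof of Proposition 1.** (i) Put $v=\log(g/g_0)$. Equation (1) for $(b,g)$ reads

$$
(b/b_0)E_Q[e^{v(X')}\mid X]=e^{v(X)} .
$$

Taking expectations gives $b=b_0$. Then $E_Qe^{\Delta v}=1$, so $E_Q[e^{\Delta v}-1-\Delta v]=0$ by (A.1). Hence $\Delta v=0$ almost surely.

(ii) The operator $y\mapsto E_Q[y(X')\mid X]=b_0A(g_0y)/g_0$ is a contraction on $L^2(\pi)$, so $L$ is bounded. Given a bounded $\varphi$, subtract a multiple of $g_0$ so that $y=\varphi/g_0$ has $\mu$-mean zero. This does not change $L\varphi$. By (A.2) and (A.1),

$$
c\kappa\|y\|^2\le\tfrac12D(y)^2=-E[w_0\,y\,L\varphi/g_0]\le C\|y\|\,\|L\varphi\|.
$$

Thus the distance from $\varphi$ to the span of $g_0$ is at most $C\|L\varphi\|/\kappa$. The inequality extends to $L^2(\mu)$ by density, which proves (ii).

Finally, $w_0$ is unique when $\kappa>0$. If $zw_0$ is another such weight, then $E_Q[z(X)\Delta\varphi]=0$ for all bounded $\varphi$. Taking $\varphi=z$ gives $D(z)=0$. So $z$ is constant by (A.2), and it equals one by normalization. □

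**Proof of Theorem 1.** Fix a $C^\infty$ function $\psi$ supported inside $(0,1)^\ell$, with $|\psi|\le1$, that is odd under $x_1\mapsto1-x_1$ and equals one on some cube. Call this cube and its mirror image the *plateaus* of $\psi$.

In this proof let $k=\lceil(n\kappa_*^2)^{1/(2r+\ell)}\rceil$ and $m=k^\ell$. Let $\psi_1,\dots,\psi_m$ be the copies of $\psi$ obtained by rescaling its domain to the $m$ cells of side $1/k$. We use either of two laws for $(X,X')$:

(a) $\mu$ is uniform on $[0,1]^\ell$. With probability $1-\kappa_*$, set $X'=X$.

(b) $\mu$ is uniform on the union of the $2m$ plateaus. With probability $1-\kappa_*$, draw $X'$ uniformly from the plateau containing $X$.

In both cases, with the remaining probability $\kappa_*$, draw $X'$ independently from $\mu$. Both laws are exchangeable and satisfy Assumption G with $\kappa_*\ge\kappa$. For both,

$$
\int\psi_j\,d\mu=0,\qquad \int\psi_j^2\,d\mu\ge c/m,\qquad E[\psi_j(X')\mid X]=(1-\kappa_*)\psi_j(X).
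$$

Let $\alpha=\alpha_0k^{-r}$ and $b=0.95$. For $\tau\in\{0,1\}^m$, put

$$
g_\tau=1+\alpha\sum_j\tau_j\psi_j,\qquad s_\tau=1+(1-\kappa_*)\alpha\sum_j\tau_j\psi_j .
$$

For a small constant $\alpha_0\le1/4$, both logarithms have Hölder norm at most $B$. Under $P_\tau$, let $R\in\{1/5,5\}$ have conditional mean $g_\tau(X)/(bs_\tau(X))$ given $(X,X')$. This mean lies in $[0.7,1.5]$.

Since $s_\tau(X)=E[g_\tau(X')\mid X]$, equation (1) holds for $(b,g_\tau)$. Equation (2) holds with $s_\tau$, as in (3). So $P_\tau\in\mathcal P(r,\kappa)$, and $Eg_\tau(X)=1$. Under (b), $A$ has rank at most $2m$ and a strictly positive kernel.

If $\tau$ and $\tau'$ differ in one coordinate, the mean returns differ only on one cell, and there by at most $C\kappa_*\alpha$. Therefore

$$
\chi^2(P_\tau,P_{\tau'})\le C\kappa_*^2\alpha^2/m, \tag{C.1}
$$

and $\mathrm{KL}(P_\tau^n,P_{\tau'}^n)\le Cn\kappa_*^2k^{-2r-\ell}\le C$.

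Let $H$ denote Hamming distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if all such divergences are at most $C$, then every estimator $\tilde\tau$ satisfies $\max_\tau E_\tau H(\tilde\tau,\tau)\ge me^{-C}/4$.

Let $M_\tau$ be the pricing kernel of $P_\tau$. Keeping only the independent draws, and then applying Jensen's inequality in $x$, we get

$$
\begin{aligned}
\|M_\tau-M_{\tau'}\|^2
&\ge c\kappa_*\iint\{g_\tau(x')g_{\tau'}(x)-g_{\tau'}(x')g_\tau(x)\}^2\,d\mu(x)\,d\mu(x')\\
&\ge c\kappa_*\|g_\tau-g_{\tau'}\|^2\ \ge\ c\kappa_*\alpha^2H(\tau,\tau')/m .
\end{aligned}
$$

Given $\tilde M$, let $M_{\tilde\tau}$ be the nearest of the $M_\tau$. Then

$$
\|\tilde M-M_\tau\|\ge\tfrac12\|M_{\tilde\tau}-M_\tau\|\ge c\kappa_*^{1/2}\alpha\,H(\tilde\tau,\tau)/m,
$$

where we used $\sqrt y\ge y$ on $[0,1]$. Since $\alpha\ge ca_n$, the maximal risk is at least $c\kappa_*^{1/2}a_n$. The same argument gives $ca_n$ for $\tilde g$.

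Finally, $\mathcal P(r,1)\subset\mathcal P(r,\kappa)$, so the construction with $\kappa=1$ also gives the bound $c\delta_n$ for $\tilde M$. □

**Proof of Theorem 2.** Let $u^*=u^{\hat w}$ be given by Lemma B1(ii), and put

$$
T^2=D(\hat u-u_0)^2+D(\hat w/w_0)^2,\qquad S=b_0\hat\lambda-1-P_nf_0,\qquad \Gamma=T^2+|S| .
$$

For $w\in\mathcal W_n$,

$$
b_0F_n(w,u)-1=P_nf_{w,u}=P_nf_0+Pf_{w,u}+Z(w,u).
$$

Apply (4) with $w=w_*$ and $u=u^*$, and then Lemma B1. This gives

$$
cD(\hat u-u_0)^2-C\delta^2+Z(w_*,\hat u)\ \le\ S\ \le\ -cD(\hat w/w_0)^2+C\delta^2+Z(\hat w,u^*).
$$

Consequently,

$$
\Gamma\le C\{\delta^2+|Z(w_*,\hat u)|+|Z(\hat w,u^*)|\}. \tag{C.2}
$$

We claim that

$$
E\sqrt\Gamma\le C\rho_n, \tag{C.3}
$$

with an extra factor $\sqrt{\log n}$ if $p=1$.

*Case 1: $p\ge1$ or $\kappa\le n^{-1/2}$.* Apply Lemma B2 with $a$ equal to a constant that bounds $d$.

- If $p>1$, then $n^{-1/2}J(a)\le Cn^{-1/2}\delta^{1-p}=C\delta^2=C\rho_n^2$.
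- If $p=1$, then $n^{-1/2}J(a)\le Cn^{-1/2}\log n=C\rho_n^2\log n$.
- If $p<1$ and $\kappa\le n^{-1/2}$, then $n^{-1/2}J(a)\le Cn^{-1/2}=C\rho_n^2$.

In each case, (C.2) and Jensen's inequality give the claim.

*Case 2: $p<1$ and $\kappa>n^{-1/2}$.* Here $J(a)\le Ca^{1-p}$ for $a\ge\delta$. Also $a_n\ge\delta\ge n^{-1/2}$ and

$$
n^{-1/2}a_n^{1-p}=\kappa a_n^2=\rho_n^2 .
$$

Let $Y$ be the supremum of $|Z|/(1+d/a_n)$ over $\mathcal W\times\mathcal U$. Splitting the range of $d$ dyadically and using Lemma B2,

$$
EY\le C\sum_{j\ge0}2^{-j}n^{-1/2}(2^ja_n)^{1-p}\le C\rho_n^2 .
$$

We next bound $d$ at the two points in (C.2). Since $|P_n\Pi w_0-1|\le\eta+C\delta$, we have $\|w_*-w_0\|\le C(\eta+\delta)$. The function $\hat w/w_0$ has $\pi$-mean $P\hat w$, which is within $\eta$ of one. By (A.2), its $\pi$-variance is at most $CT^2/\kappa$. Hence $\|\hat w-w_0\|\le C(T/\sqrt\kappa+\eta)$. Together with Lemma B1(ii), this shows that

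$$
d(w_*,\hat u)+d(\hat w,u^*)\le C(T/\sqrt\kappa+\eta+\delta).
$$

Substituting in (C.2), and using $T\le\sqrt\Gamma$, we obtain

$$
\Gamma\le C\delta^2+CY(1+\eta/a_n)+C(Y/\rho_n)\sqrt\Gamma .
$$

Solving this quadratic inequality gives

$$
\sqrt\Gamma\le C\big\{\delta+\sqrt{Y(1+\eta/a_n)}+Y/\rho_n\big\}.
$$

Since $E\eta\le Ca_n$, the Cauchy–Schwarz inequality yields (C.3).

*Conclusion.* We have $c\le\hat\lambda\le C$. Thus $S$ is bounded, and $|S|\le C\sqrt\Gamma$. Therefore

$$
\|\hat M-M_0\|\le C\{|\hat b-b_0|+D(\hat u-u_0)\}\le C\{|P_nf_0|+\sqrt\Gamma\}.
$$

As $E|P_nf_0|\le Cn^{-1/2}$, the bound for $\hat M$ follows.

Now let $p<1$. If $\kappa\le n^{-1/2}$, then $a_n=1$, and the bound for $\hat g$ holds because $\hat g$ and $\bar g_0$ are bounded. Otherwise, note that $u\mapsto e^u/Pe^u$ is unchanged by adding constants to $u$, and is Lipschitz in $L^2(\mu)$ on uniformly bounded sets. By (A.2),

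$$
\|\hat g-\bar g_0\|\le C\eta+C\{\operatorname{Var}_\mu(\hat u-u_0)\}^{1/2}\le C\eta+CT/\sqrt\kappa .
$$

The expectation of the right side is at most $Ca_n$. □

**Proof of Theorem 3.** We have $\hat b=b_0/(1+P_nf_0+S)$, where the denominator is bounded above and away from zero. Since $\iota_P=-b_0f_0$,

$$
|\hat b-b_0-P_n\iota_P|\le C\{|S|+(P_nf_0)^2\}.
$$

By (C.3) and Markov's inequality, this is $O_P(\rho_n^2)$ uniformly. If $n\kappa_n^2\to\infty$, then for large $n$,

$$
\sqrt n\rho_n^2=(n\kappa_n^2)^{-(2r-\ell)/(4r+2\ell)}\to0,
$$

so $\hat b$ satisfies (5).

Conversely, suppose that $n\kappa_n^2$ is bounded along a subsequence. Use law (b) from the proof of Theorem 1, but with $k=1$ and $\alpha=\alpha_0$. This gives two laws $P^{(0)},P^{(1)}\in\mathcal P(r,\kappa_n)$ with the same discount factor $b$.

By (C.1), the likelihood ratio of the samples has bounded second moment under $P^{(0)}$. So events whose probability tends to one under $P^{(0)}$ also have probability tending to one under $P^{(1)}$. The same is true with the laws interchanged. If (5) held, we would therefore have

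$$
\sqrt n\,P_n(\iota_{P^{(1)}}-\iota_{P^{(0)}})\to0\quad\text{in probability under }P^{(0)}. \tag{C.4}
$$

Given $(X,X')$, each summand in (C.4) is affine in $R$ with slope $-b^2(G-1)$, where

$$
G=\frac{s_1(X)g_1(X')}{E[s_1(X)g_1(X)]},\qquad E[G\mid X]=\frac{s_1(X)^2}{E[s_1(X)g_1(X)]}.
$$

The variable $s_1(X)$ takes the values $1\pm(1-\kappa_*)\alpha_0$ with equal probabilities, and $\kappa_*\to0$. Hence $E(G-1)^2\ge c$ for large $n$. Also $\operatorname{Var}(R\mid X,X')\ge c$.

The summands are thus i.i.d. and uniformly bounded, with variance bounded away from zero. The Lindeberg central limit theorem contradicts (C.4). □

**Proof of Theorem 4.** Put $b=0.95$, $g^{(0)}(y)=1$, and $g^{(1)}(y)=1+y/100$, where $y$ is the first coordinate of the state. Constants in this proof are absolute.

*Step 1: an unidentified law.* Let $\theta=0.9$, and let $y_{\pm j}=\frac12\pm\frac12(1-\theta^j)$ for $j\ge0$. Define a symmetric probability $\nu$ on $\mathbb Z^2$ by

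$$
\nu(j,j')=\tfrac12|y_j-y_{j'}|\,1\{|j-j'|=1\}.
$$

From $j\neq0$, the chain moves away from zero with probability $\theta/(1+\theta)$ and toward zero with probability $1/(1+\theta)$. The outward step in $y$ is $\theta$ times as long as the inward step.

For $j\ne0$, set $h(j,j')=1/\theta$ if $j'$ is the outward neighbor and $h(j,j')=\theta$ if it is the inward neighbor. Set $h=1$ for all other pairs. Then, for $(J,J')\sim\nu$,

$$
E[h\mid J]=1,\qquad E[h\,y_{J'}\mid J]=y_J. \tag{C.5}
$$

So both $g^{(0)}$ and $g^{(1)}$ solve (1) when the state is $y_J$ and $E[R\mid J,J']=h/b$.

*Step 2: finite approximations with a common gap.* For $N\ge2$, let $\nu_N'$ be $\nu$ conditioned on $\{-N,\dots,N\}^2$, with marginal $\mu_N$. Put

$$
\nu_N=(1-N^{-1})\nu_N'+N^{-1}\mu_N\otimes\mu_N .
$$

This law is symmetric and strictly positive on $\{-N,\dots,N\}^2$, and it converges to $\nu$ in total variation. Moreover, $\mu_N(j)\le C\theta^{|j|}$, and $\nu_N(j,j+1)\ge c\theta^{|j|}$ for $-N\le j<N$.

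For $j>0$, the Cauchy–Schwarz inequality gives

$$
(\varphi_j-\varphi_0)^2\le C\theta^{-j/2}\sum_{i=0}^{j-1}\theta^{i/2}(\varphi_{i+1}-\varphi_i)^2 .
$$

Multiply by $\theta^j$, sum over $j$, and treat $j<0$ in the same way. This proves Assumption G for $\nu_N$, with some $\kappa_0\in(0,1]$ that does not depend on $N$.

Now let $(J,J')\sim\nu_N$, and let $V,V'$ be independent uniforms, independent of $(J,J')$. Set $X=(y_J,V)$ and $X'=(y_{J'},V')$, with any further coordinates held constant. Writing $\bar\varphi=E[\varphi(X)\mid J]$, we have

$$
E(\Delta\varphi)^2=E(\Delta\bar\varphi)^2+2E\operatorname{Var}(\varphi(X)\mid J).
$$

So Assumption G holds for $(X,X')$ with the same $\kappa_0$.

*Step 3: laws in $\mathcal R$.* For $i=0,1$, define

$$
M^{(i)}=b\,\frac{g^{(i)}(y_{J'})}{g^{(i)}(y_J)},\qquad
h^{(i)}=\frac{h\,g^{(i)}(y_{J'})}{E_{\nu_N}[h\,g^{(i)}(y_{J'})\mid J]} .
$$

Then $E[h^{(i)}\mid J]=1$ and $0.8\le h^{(i)}\le1.25$. For a function $\sigma:[0,1]\to\{-1,1\}$ with integral zero, let $R\in\{1/5,5\}$ satisfy

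$$
E[R\mid X,X']=\frac{\{1+(h^{(i)}-1)(1-2\sigma(V))\}\{1+\sigma(V')/2\}}{M^{(i)}} .
$$

The right side lies in $[1/5,3]$, so this defines a law $P_{i,\sigma}$. Integrating over $(J',V')$ gives $E[M^{(i)}R\mid X]=1$, which is (1).

Let $w(X)=1+\sigma(V)/2$. Since $\int(1+\sigma/2)(1-2\sigma)=0$, integrating over $V$ gives

$$
E[w(X)M^{(i)}R\varphi(X')]=E[w(X')\varphi(X')]=E[w(X)\varphi(X)].
$$

Thus (2) holds with $s=w/g^{(i)}\in[1/3,2]$.

The kernel of $A$ is strictly positive and depends only on $(J,\sigma(V))$ and $(J',\sigma(V'))$, so $A$ has finite rank. Proposition 1(ii) bounds $\|L^\dagger\|$ by an absolute constant $C_0$. Hence $P_{i,\sigma}\in\mathcal R$.

*Step 4: indistinguishability.* Divide $[0,1]$ into $k$ equal intervals. On each, let $\sigma$ take opposite signs on the two halves, with the orientation chosen by an independent fair coin.

With probability at least $1-2n^2/k$, the $2n$ sampled values of $V$ and $V'$ fall in distinct intervals. Given the sampled states and this event, their signs are independent and symmetric. The conditional law of a two-valued return is affine in its mean. It follows that the average of $P_{i,\sigma}^n$ over $\sigma$ is within total variation distance $2n^2/k$ of $\bar P_i^{\,n}$, where $\bar P_i$ has

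$$
E[R\mid X,X']=h^{(i)}/M^{(i)} .
$$

By (C.5), $h^{(i)}/M^{(i)}\to h/b$ pointwise as $N\to\infty$, for both values of $i$. So $\bar P_0$ and $\bar P_1$ have the same limit in total variation. Given $n$, choose $N$ and then $k$ so large that the two averaged sample laws are within distance $1/2$.

Meanwhile, $\|M^{(0)}-M^{(1)}\|$ converges to a positive absolute constant as $N\to\infty$. So does the distance between the two normalized marginal utilities. For any estimator, the triangle inequality bounds the sum of its two average risks below by the distance between the targets times one minus the total variation distance. Both claims follow. □
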